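# A short proof of the oracle inequality for penalized drift estimation of a multidimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in $\mathbb R^d$ is observed at regularly spaced times, and its drift is estimated on a compact set by penalized least squares over spline spaces. Schmisser (2013) proved an oracle inequality for this estimator. We give a short proof which uses no chaining, blocking, coupling or matrix concentration inequality. The theorem reduces to one bound on the projected noise, which we obtain from a Gaussian integral and a one-step contraction of the transition operator. The proof holds under slightly weaker sampling conditions and gives the explicit penalty constant $\kappa=4$.

**Running title:** A short proof for adaptive drift estimation

**Key words:** Drift, Gaussian integration, Model selection, Multidimensional diffusions, Spectral gap.

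## 1 Introduction

Let $(\mathbf X_t)_{t\ge0}$ be a stationary solution in $\mathbb R^d$ of
$$d\mathbf X_t=\mathbf b(\mathbf X_t)\,dt+\Sigma(\mathbf X_t)\,d\mathbf W_t,\qquad \mathbf X_0=\eta,\tag{1}$$
where the Brownian motion $\mathbf W$ is independent of $\eta$. The drift $\mathbf b=(b_i)_{1\le i\le d}$ is to be estimated from $\mathbf X_0,\mathbf X_\Delta,\dots,\mathbf X_{(n+1)\Delta}$. Our purpose is to simplify the proof that penalized least squares does this adaptively.

Comte *et al.* (2007) treat the case $d=1$, and Schmisser (2013, Theorem 2) treats any dimension. Both proofs import two substantial results. The noise is controlled by the $L^2$ chaining of Baraud *et al.* (2001b), and the empirical norm by the blocking and coupling argument of Baraud *et al.* (2001a). In related models, later authors use regeneration (Löcherbach *et al.* (2011)), matrix deviation inequalities (Comte and Marie (2022)), or the same chaining (Ella-Mintsa (2023)).

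We replace each imported result by a few lines, given in full. For the noise, we integrate an exponential supermartingale against a Gaussian law. This is the method of mixtures (see de la Peña *et al.* (2009)), applied to a quadratic form as in Hsu *et al.* (2012). For the empirical norm, we observe that a weighted transition operator is a contraction. This approach goes back to Lezaud (1998) and León and Perron (2004), and the weighted Cauchy–Schwarz step appears in Kachaiev (2026). A single net then handles all directions, as in Nickl and Ray (2020). Pairing a mixture bound with a bound on the Gram matrix is usual in linear system identification (Ziemann *et al.* (2023)). From Comte *et al.* (2007) we keep the comparison of contrasts and the treatment of the exceptional event. The tools are therefore known, and our contribution is to combine them into a short and complete proof of the adaptive result.

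Sections 2 and 3 describe the model and the spaces. The theorem is stated in Section 4 and proved in Section 5. That proof quotes two background facts also used by Schmisser, reversibility and exponential mixing. The Appendix, which is optional, shows how to do without both.

## 2 Model and assumptions

Write $M^*$ for the transpose of $M$ and set $A=\Sigma\Sigma^*=(a_{ij})$. The assumptions on the model are those of Schmisser (2013).

**Assumption 1.** *Both $\mathbf b$ and $\Sigma$ are Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *For some $\rho>0$ and $\alpha\ge1$, we have $\langle\mathbf b(\mathbf x),\mathbf x\rangle\le-\rho|\mathbf x|^\alpha$ outside a ball.*

**Assumption 3.** *For every $\mathbf x$, the matrix $A(\mathbf x)$ is positive definite, $\operatorname{Tr}A(\mathbf x)\le\sigma_0^2$, and $\lambda_-|\mathbf x|^2\le\langle A(\mathbf x)\mathbf x,\mathbf x\rangle\le\lambda_+|\mathbf x|^2$, with constants $\lambda_\pm>0$.*

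**Assumption 4.** *The drift is $\mathscr C^1$, $A$ is $\mathscr C^2$, and $\mathbf b=\frac12\big(\sum_j\partial_ja_{ij}\big)_i-A\nabla V$ for some $V\in\mathscr C^2$ with $\int e^{-2V}<\infty$.*

**Assumption 5.** *The variable $\eta$ has density $\pi=e^{-2V}/\int e^{-2V}$.*

We write $\pi(g)=\int g\pi$, $\|g\|_\pi^2=\pi(g^2)$ and $P_tg(\mathbf x)=\mathbb E_{\mathbf x}g(\mathbf X_t)$. Expanding the divergence shows that, under Assumption 4, the generator of (1) is
$$Lu=\frac1{2\pi}\operatorname{div}(\pi A\nabla u).\tag{2}$$
The two background facts are the following.

* A diffusion with generator (2) is reversible: $\pi$ is invariant and each $P_t$ is self-adjoint in $L^2(\pi)$ (Kent (1978)).
* Under Assumptions 1–3, the stationary process is exponentially $\beta$-mixing (Veretennikov (1987)). In particular, there are $C,\theta>0$ such that, for bounded $g$ with $\pi(g)=0$,
$$|\pi(gP_tg)|\le C\|g\|_\infty^2e^{-\theta t}.\tag{3}$$

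They are used only through the next statement.

**Proposition 1.** *The density $\pi$ is invariant, and there is $\theta>0$ such that, for all bounded $g$ and all $t\geq0$,*
$$\operatorname{Var}_\pi(P_tg)\le e^{-2\theta t}\operatorname{Var}_\pi(g).$$

## 3 Approximation spaces

The estimation set is $K=[0,1]^d$, on which $0<\pi_0\le\pi\le\pi_1<\infty$. Fix $r\ge1$. Let $S_m$ be the space of $\mathscr C^{r-1}$ functions on $[0,1]$ which are polynomials of degree at most $r$ on each dyadic interval of length $2^{-m}$. It is spanned by $2^m+r$ B-splines. The models $\bar S_m$, $m\geq 0$, are either

* the tensor products $S_m\otimes\dots\otimes S_m$, with $D_m=(2^m+r)^d$, or
* the additive spaces $\{\sum_jt_j(x_j):t_j\in S_m\}$, with $D_m=d(2^m+r)$.

Functions are extended by zero outside $K$. In both cases the spaces increase with $m$, and $\dim\bar S_m\le D_m$. The collection is indexed by $\mathscr M_n=\{m:D_m\le N_n\}$, assumed nonempty.

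**Proposition 2.** *There is a constant $\phi$ such that $\|t\|_\infty^2\le\phi D_m\|t\|_\pi^2$ for all $m$ and all $t\in\bar S_m$.*

## 4 Drift estimation

### 4.1 Notations

Fix a component $i$, and put $T=n\Delta$ and $b_{i,K}=b_i\mathbb 1_K$. For $1\le k\le n$, let
$$Y_k=\frac{X^i_{(k+1)\Delta}-X^i_{k\Delta}}\Delta,\qquad Z_k=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}\big(\Sigma(\mathbf X_s)\,d\mathbf W_s\big)_i,$$
$$I_k=\frac{\mathbb 1_K(\mathbf X_{k\Delta})}\Delta\int_{k\Delta}^{(k+1)\Delta}\big(b_i(\mathbf X_s)-b_i(\mathbf X_{k\Delta})\big)ds.$$
Equation (1) gives
$$Y_k=b_{i,K}(\mathbf X_{k\Delta})+I_k+Z_k\qquad\text{whenever }\mathbf X_{k\Delta}\in K.\tag{4}$$
We equip $\mathbb R^n$ with the product $\langle y,z\rangle_n=\frac1n\sum_ky_kz_k$ and its norm $\|\cdot\|_n$. Inside these, a function $t$ stands for the vector $(t(\mathbf X_{k\Delta}))_{1\le k\le n}$. For a function space $S$, we denote by $\Pi_S$ the orthogonal projection of $\mathbb R^n$ onto the vectors given by $t\in S$.

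The letters $c,C,C',C''$ denote positive constants independent of $n$ and $m$, which may change from line to line.

**Assumption 6.** *The sequence $\Delta=\Delta_n$ is bounded, and $N_n(N_n+\ln n)=o(T)$.*

Schmisser assumes $\Delta\to0$, $n\Delta^2=O(1)$, $T/\ln^2n\to\infty$ and $N_n^2=O(T/\ln^2n)$. These conditions imply Assumption 6, since they give $N_n^2/T=O(\ln^{-2}n)$ and $N_n\ln n/T=O(T^{-1/2})$.

### 4.2 The projected noise

**Proposition 3.** *Let Assumptions 1–6 hold, and let $D\le2N_n$ be a positive integer. Let $S$ be a nonrandom function space of dimension at most $D$ on which $\|t\|_\infty^2\le\phi D\|t\|_\pi^2$. Then, with $C$ independent of $S$ and $D$,*
$$\mathbb E\Big(\frac32\|\Pi_SZ\|_n^2-\frac{4\sigma_0^2D}T\Big)_+\le\frac CT\,e^{-D/20}.$$

### 4.3 Adaptive estimation

With the contrast $\gamma_n(t)=\|Y-t\|_n^2$, define
$$\hat b_m\in\arg\min_{t\in\bar S_m}\gamma_n(t),\qquad\hat m\in\arg\min_{m\in\mathscr M_n}\big[\gamma_n(\hat b_m)+pen(m)\big],\qquad\tilde b_i=\hat b_{\hat m}.$$
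Let $b_{m,i}$ be the projection of $b_{i,K}$ on $\bar S_m$ in $L^2(K)$.

**Theorem 1** (Schmisser (2013), Theorem 2, with an explicit penalty constant). *Let Assumptions 1–6 hold, and let $pen(m)\ge4\sigma_0^2D_m/(n\Delta)$. Then, for each $i$,*
$$\mathbb E\|\tilde b_i-b_{i,K}\|_n^2\le C\inf_{m\in\mathscr M_n}\Big(\|b_{i,K}-b_{m,i}\|_{L^2}^2+pen(m)\Big)+C'\Delta+\frac{C''}{n\Delta}.$$

The original statement has an unspecified numerical constant $\kappa$ in place of $4$. Theorem 1 covers the value $\kappa=5$ used in Schmisser's simulations.

**Remark 1.** The theorem also holds for anisotropic spaces, in which each coordinate has its own level $m_j$ and its own fixed degree $r_j$. See the end of Section 5.4.

## 5 Proofs

### 5.1 Proof of Proposition 1

The implication is classical for reversible processes (see Roberts and Rosenthal (1997)). We may assume that $\pi(g)=0$ and $\|g\|_\pi=1$. Self-adjointness and the Cauchy–Schwarz inequality give $\|P_tg\|_\pi^2=\pi(gP_{2t}g)\le\|P_{2t}g\|_\pi$. Iterating and using (3),
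$$\|P_tg\|_\pi^{2^j}\le\pi(gP_{2^jt}g)\le C\|g\|_\infty^2e^{-\theta2^jt}.$$
Take the root of order $2^j$ and let $j\to\infty$. □

### 5.2 Proof of Proposition 2

By equivalence of norms and rescaling, a polynomial $t$ of degree at most $r$ in each variable satisfies $\sup_Qt^2\le C|Q|^{-1}\int_Qt^2$ on every box $Q$. In the tensor case, $t\in\bar S_m$ is such a polynomial on each box of a partition of $K$, and these boxes have volume at least $1/D_m$. Hence
$$\|t\|_\infty^2\le CD_m\|t\|_{L^2}^2.\tag{5}$$
In the additive case, write $t=t_0+\sum_jt_j(x_j)$ with $t_0$ constant and $\int_0^1t_j=0$. The $d+1$ terms are orthogonal in $L^2(K)$, and each satisfies (5) for the same reason. So $t$ satisfies (5) with constant $(d+1)C$. Finally, $\|t\|_{L^2}^2\le\|t\|_\pi^2/\pi_0$. □

### 5.3 Proof of Proposition 3

Set $\delta=1-e^{-2\theta\Delta}$. As $\Delta$ is bounded, $n\delta\ge cT$.

**Lemma 1.** *If $v$ is bounded, $v\le\frac12$ and $\pi(v+2v^2)\le0$, then*
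$$\mathbb E\exp\Big(\frac\delta2\sum_{k=1}^nv(\mathbf X_{k\Delta})\Big)\le1.$$

*Proof.* Since $(1-v)^{-1}\le1+v+2v^2$, we have $\pi((1-v)^{-1})\le1$. For bounded $g$, the Cauchy–Schwarz inequality then gives $\pi(g)^2\le\pi((1-v)g^2)$. By Proposition 1,
$$\|P_\Delta g\|_\pi^2\le(1-\delta)\pi(g^2)+\delta\,\pi(g)^2\le\pi\big((1-\delta v)g^2\big)\le\|e^{-\delta v/2}g\|_\pi^2 .$$
Thus $Q:g\mapsto P_\Delta(e^{\delta v/2}g)$ does not increase $\|\cdot\|_\pi$. By the Markov property, the expectation in the lemma equals $\pi(Q^n1)$, which is at most $1$. □

Let $\varphi_1,\dots,\varphi_p$, with $p\le D$, be a basis of $S$ which is orthonormal in $L^2(\pi)$. For $a\in\mathbb R^p$, put $t_a=\sum_ja_j\varphi_j$. Define
$$G=\big(\langle\varphi_j,\varphi_l\rangle_n\big)_{j,l},\qquad\Omega=\big\{\|G-Id\|_{op}\le\tfrac14\big\},$$
so that $a^*Ga=\|t_a\|_n^2$.

**Lemma 2.** $\mathbb P(\Omega^c)\le Cn^{-2}e^{-2D}$.

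*Proof.* Fix a unit vector $a$ and a sign, and set $B=\phi D$. Then $\pi(t_a^2)=1$ and $t_a^2\le B$, so $B\ge1$. The function $f=\pm(t_a^2-1)-\frac1{16}$ satisfies
$$f\le B,\qquad\pi(f)=-\tfrac1{16},\qquad\pi(f^2)\le\pi(t_a^4)\le B.$$
Lemma 1 therefore applies to $v=f/(32B)$, and Markov's inequality yields
$$\mathbb P\Big(\pm a^*(G-Id)a>\frac18\Big)=\mathbb P\Big(\sum_kv(\mathbf X_{k\Delta})>\frac n{512B}\Big)\le e^{-n\delta/(1024B)}\le e^{-cT/D}.$$

Let $\mathcal N$ be a maximal $\frac14$-separated subset of the unit sphere. Comparing volumes, it has at most $9^p$ points. Replacing a unit vector by its nearest point in $\mathcal N$ changes $a^*(G-Id)a$ by at most $\frac12\|G-Id\|_{op}$. Hence $\|G-Id\|_{op}\le2\max_{a\in\mathcal N}|a^*(G-Id)a|$, and
$$\mathbb P(\Omega^c)\le2\cdot9^De^{-cT/D}.$$
By Assumption 6, for large $n$ we have $cT/D\ge(2+\ln9)D+2\ln n$ for all $D\le2N_n$. The finitely many remaining pairs $(n,D)$ are absorbed in $C$. □

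We now prove the proposition. Define $\xi\in\mathbb R^p$ by $\xi_j=\sigma_0^{-1}\sqrt T\,\langle\varphi_j,Z\rangle_n$. For fixed $a\in\mathbb R^p$,
$$\langle a,\xi\rangle=\frac1{\sigma_0\sqrt T}\sum_{k=1}^n\int_{k\Delta}^{(k+1)\Delta}t_a(\mathbf X_{k\Delta})\big(\Sigma(\mathbf X_s)\,d\mathbf W_s\big)_i$$
is the terminal value of a continuous martingale. Its bracket is at most $\|t_a\|_n^2=a^*Ga$, because $a_{ii}\le\sigma_0^2$. The associated exponential is a supermartingale, so $\mathbb E\exp(\langle a,\xi\rangle-\frac12a^*Ga)\le1$. On $\Omega$ we have $a^*Ga\le\frac54|a|^2$, whence
$$\mathbb E\big(\mathbb 1_\Omega\,e^{\langle a,\xi\rangle}\big)\le e^{5|a|^2/8}.$$
Integrate both sides in $a$ against the centered Gaussian law with covariance $\frac25Id$. By Tonelli's theorem,
$$\mathbb E\big(\mathbb 1_\Omega\,e^{|\xi|^2/5}\big)\le2^{p/2}\le2^{D/2}.\tag{6}$$

On $\Omega$ we also have $\|\Pi_SZ\|_n^2=\frac{\sigma_0^2}T\,\xi^*G^{-1}\xi\le\frac{4\sigma_0^2}{3T}|\xi|^2$. Using $x_+\le e^x$ and (6),
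$$\mathbb E\Big[\mathbb 1_\Omega\Big(\frac32\|\Pi_SZ\|_n^2-\frac{4\sigma_0^2D}T\Big)_+\Big]\le\frac{10\sigma_0^2}T\,\mathbb E\Big[\mathbb 1_\Omega\Big(\frac{|\xi|^2-2D}5\Big)_+\Big]\le\frac{10\sigma_0^2}T\big(\sqrt2\,e^{-2/5}\big)^D .$$
Since $\ln2<0.7$, we have $\sqrt2\,e^{-2/5}\le e^{-1/20}$.

On $\Omega^c$ we use $\|\Pi_SZ\|_n\le\|Z\|_n$. Burkholder's inequality gives $\mathbb EZ_k^4\le C\Delta^{-2}$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\mathbb E\big(\mathbb 1_{\Omega^c}\|Z\|_n^2\big)\le\frac C\Delta\,\mathbb P(\Omega^c)^{1/2}\le\frac CT\,e^{-D}.$$
Adding the two contributions proves the proposition. □

### 5.4 Proof of Theorem 1

Set
$$U=\sum_{m'\in\mathscr M_n}\Big(\frac32\|\Pi_{\bar S_{m'}}Z\|_n^2-\frac{4\sigma_0^2D_{m'}}T\Big)_+ .$$
Since $D_{m'}\ge2^{m'}$, Propositions 2 and 3 give $\mathbb EU\le C/T$.

Fix $m\in\mathscr M_n$, and put $h=\tilde b_i-b_{m,i}$ and $R=b_{i,K}-b_{m,i}+I$. The function $h$ belongs to $S=\bar S_{m\vee\hat m}$ and vanishes outside $K$. By (4) and the definition of $\tilde b_i$,
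$$\|h\|_n^2-2\langle h,R\rangle_n-2\langle h,\Pi_SZ\rangle_n=\gamma_n(\tilde b_i)-\gamma_n(b_{m,i})\le pen(m)-pen(\hat m).$$
Moreover,
$$\begin{aligned}2\langle h,R\rangle_n&\le\tfrac16\|h\|_n^2+6\|R\|_n^2,\\ 2\langle h,\Pi_SZ\rangle_n&\le\tfrac23\|h\|_n^2+\tfrac32\|\Pi_SZ\|_n^2\le\tfrac23\|h\|_n^2+U+pen(m)+pen(\hat m).\end{aligned}$$
Adding these bounds gives $\frac16\|h\|_n^2\le6\|R\|_n^2+U+2\,pen(m)$. Consequently,
$$\|\tilde b_i-b_{i,K}\|_n^2\le146\,\|b_{i,K}-b_{m,i}\|_n^2+24\,pen(m)+144\,\|I\|_n^2+12\,U.\tag{7}$$

By stationarity, $\mathbb E\|b_{i,K}-b_{m,i}\|_n^2\le\pi_1\|b_{i,K}-b_{m,i}\|_{L^2}^2$.

It remains to bound $I$. For Lipschitz coefficients, $\mathbb E_{\mathbf x}|\mathbf X_s|^2\le C(1+|\mathbf x|^2)$ on bounded time intervals (Karatzas and Shreve (1988), Theorem 5.2.9). Thus, for $\mathbf x\in K$ and $s\le\Delta$,
$$\mathbb E_{\mathbf x}|\mathbf X_s-\mathbf x|^2\le2s\int_0^s\mathbb E_{\mathbf x}|\mathbf b(\mathbf X_u)|^2du+2\sigma_0^2s\le C\Delta .$$
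As $b_i$ is Lipschitz, Jensen's inequality and the Markov property give $\mathbb EI_k^2\le C\Delta$. Taking expectations in (7), and then the infimum over $m$, proves the theorem. □

*Anisotropic spaces (Remark 1).* Here $m\in\mathbb N^d$, and $D_m$ is the product (tensor case) or the sum (additive case) of the numbers $2^{m_j}+r_j$. The proof of (5) is unchanged. For fixed $m$, define $U$ with the spaces $\bar S_m+\bar S_{m'}$ and the numbers $D=D_m+D_{m'}$, and take $S=\bar S_m+\bar S_{\hat m}$. The series $\sum_{m'}e^{-D_{m'}/20}$ converges because $D_{m'}\ge\sum_jm'_j$. So we only have to check (5) on $\bar S_m+\bar S_{m'}$, with $D$ in place of $D_m$.

In the additive case this space is $\bar S_{m\vee m'}$, and $D_{m\vee m'}\le D$. In the tensor case, the $L^2(K)$ projections on $\bar S_m$ and $\bar S_{m'}$ commute, being tensor products of projections on nested spaces. Each element of the sum is therefore $t+t'$ with $t\in\bar S_m$, $t'\in\bar S_{m'}$ and $t\perp t'$, and the Cauchy–Schwarz inequality gives (5). □

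## A Additional proof: Proposition 1 without mixing

This argument can replace Section 5.1 together with the theorems of Kent and Veretennikov. It is a variant of the Lyapunov method of Bakry *et al.* (2008).

*Integration by parts.* Let $w\in\mathscr C^1$ and $u\in\mathscr C^2$. Assume that $w$, $\nabla w$ and $\nabla u$ are bounded and that $wLu$ is bounded above. Then
$$\pi(wLu)=-\tfrac12\pi(\langle A\nabla w,\nabla u\rangle).\tag{8}$$
Indeed, (2) gives this identity with $w\chi(\cdot/j)$ in place of $w$, where $\chi$ is a smooth, radially nonincreasing cutoff equal to $1$ near the origin. Let $j\to\infty$, using monotone convergence for the negative part of $wLu$ and dominated convergence elsewhere.

*Poincaré inequality.* Put $\mathcal E(g)=\pi(\langle A\nabla g,\nabla g\rangle)$ and $F(\mathbf x)=(1+|\mathbf x|^2)^{1/2}$. Then $|\nabla F|\le1$ and $LF\le(\langle\mathbf b,\mathbf x\rangle+\sigma_0^2/2)/F$. By Assumption 2, $-LF\ge\rho/2-C\mathbb 1_{\mathcal B}$ for some ball $\mathcal B$. For $g\in\mathscr C^1$ with $g$ and $\nabla g$ bounded, (8) with $w=g^2$ and $u=F$ yields
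$$\frac\rho2\|g\|_\pi^2\le C\pi(g^2\mathbb 1_{\mathcal B})+\sigma_0\|g\|_\pi\,\mathcal E(g)^{1/2}.$$
Subtract a constant from $g$ so that $\int_{\mathcal B}g=0$. On $\mathcal B$, the density $\pi$ and the eigenvalues of $A$ lie between positive constants. The Euclidean Poincaré inequality $\int_{\mathcal B}g^2\le C\int_{\mathcal B}|\nabla g|^2$ then gives $\pi(g^2\mathbb 1_{\mathcal B})\le C\mathcal E(g)$. Hence $2\theta\operatorname{Var}_\pi(g)\le\mathcal E(g)$ for some $\theta>0$.

*Decay of the variance.* Let $g\in\mathscr C_c^\infty$ and $u_t=P_tg$. This function is bounded. It is Lipschitz in $\mathbf x$, because solutions started at $\mathbf x$ and $\mathbf y$ satisfy $\mathbb E|\mathbf X_t^{\mathbf x}-\mathbf X_t^{\mathbf y}|\le e^{Ct}|\mathbf x-\mathbf y|$. By Itô's formula, $\partial_tu_t=P_tLg$ is bounded.

For Lipschitz coefficients with $A$ positive definite, Kolmogorov's backward equation holds: $u_t\in\mathscr C^2$ and $\partial_tu_t=Lu_t$ for $t>0$ (see Heath and Schweizer (2000)). Taking $w=1$ in (8) gives $\frac d{dt}\pi(u_t)=0$, so $\pi$ is invariant. Taking $w=u_t$ gives
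$$\frac d{dt}\operatorname{Var}_\pi(u_t)=-\mathcal E(u_t)\le-2\theta\operatorname{Var}_\pi(u_t).$$
Integrating proves Proposition 1 for $g\in\mathscr C_c^\infty$. By invariance, $P_t$ is a contraction of $L^2(\pi)$, so the result extends to all of $L^2(\pi)$ by density. □
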